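# Two Layers at a Time: Which Graphs Does Layer $k$-WL Identify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer $k$-WL, proposed by Roy, Das, Maity, Kumar and Dasgupta, runs the Weisfeiler–Leman (WL) algorithm on two consecutive BFS layers at a time and carries forward only the colours of tuples in the shared layer. We ask on which graph classes such a sweep decides isomorphism in bounded dimension. We prove that Layer $7$-WL identifies every rooted planar graph, and that a constant dimension suffices for all graphs with neither $K_5$ nor the Wagner graph $V_8$ as a minor. In contrast, for every $k$ there are two rooted $K_5$-minor-free graphs of treewidth at most four that $1$-WL distinguishes and Layer $k$-WL does not. Thus the required dimension is bounded on graphs of treewidth at most $t$ exactly when $t\le 3$, and the claimed equivalence of Layer $k$-WL and Local $k$-WL is false. The planar bound rests on a result of independent interest: the stabiliser of a vertex in a connected planar graph has relational complexity at most two.

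## 1 Introduction

The Weisfeiler–Leman hierarchy is the standard measure of the expressive power of graph neural networks (GNNs). On many sparse classes, a fixed level is a complete isomorphism test. Grohe [9] proved this for every class with an excluded minor, and dimension $t$ suffices for treewidth $t$ [13]. For planar graphs, Kiefer, Ponomarenko and Schweitzer [14] obtained dimension three, which García, Montealegre, Ríos-Wilson and Valenzuela [8] recently lowered to the optimal value two. All these results allow the algorithm to colour tuples spread over the whole graph.

To save time and space, Roy et al. [18] proposed two variants. *Local $k$-WL* runs $k$-WL on the neighbourhood of a root, with vertices coloured by their distance from it. *Layer $k$-WL* sweeps this neighbourhood once, holding two layers at a time. Lemma 2 of [18] asserts that the sweep loses no power, which would carry all the results above over to Layer $k$-WL. Its proof restricts a global strategy of Duplicator to pairs of layers. The assertion needs the converse construction, and strategies for different pairs need not fit together.

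We therefore ask which of these identification theorems survive the sweep. The obstacle is that the discarded layers matter through the group of symmetries they induce on the current layer, and colours of short tuples may not describe this group. We show that the planar theorem survives, while the theorems for bounded treewidth and for excluded minors do not.

### 1.1 Our Contributions

1. **Planar graphs.** Layer $7$-WL distinguishes each rooted planar graph from every non-isomorphic rooted graph (Theorem 5). Only colours of pairs need to pass between stages. The constant $7$ uses the preprint [8]; using [14] instead gives $9$.
2. **A sharp threshold.** A constant dimension suffices for graphs with no $K_5$ or $V_8$ minor, which include all graphs of treewidth three. No constant suffices for $K_5$-minor-free graphs of treewidth four (Theorems 5 and 6).
3. **Separation from Local $k$-WL.** With only three layers, the sweep can need linear dimension to match Local $1$-WL (Theorem 6). An unbounded gap remains when all roots are used and a GNN is run afterwards (Theorem 7).
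4. **Symmetries of planar graphs.** In a rooted planar graph, the orbits of pairs determine the orbits of all tuples (Theorem 4). Hartman, Hubička and Nešetřil [10] proved the corresponding bound for trees and cographs.

Our recursion over separators follows the descriptions of planar automorphism groups by Babai [1] and by Klavík, Nedela and Zeman [15]. Simulating a pebble by pebbles on a *support* is an idea from choiceless computation [2, 7]. The lower bounds use the gadget of Cai, Fürer and Immerman [3].

**Outline of the paper.** Sections 2 and 3 give definitions and known results. Section 4 studies the symmetries of rooted graphs. Section 5 proves the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

Graphs are finite and simple. A *rooted graph* $(G,v)$ is a connected graph with a distinguished vertex. Its *layer* $L_i$ is the set of vertices at distance $i$ from $v$, and $G_v^i=G[L_0\cup\dots\cup L_i]$.

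### 2.1 Graph Classes and Decompositions

The Wagner graph $V_8$ is the $8$-cycle with its four long diagonals. Let $\mathcal C$ be the class of graphs with no $K_5$ or $V_8$ minor. Both graphs are non-planar and have treewidth four, so $\mathcal C$ contains all planar graphs and all graphs of treewidth at most three.

The *torso* of $C\subseteq V(G)$ is obtained from $G[C]$ by making the neighbourhood of each component of $G-C$ a clique. Taking torsos is transitive. For $Z\subseteq C$, two vertices of $C\setminus Z$ are connected in $G-Z$ exactly when they are connected in the torso minus $Z$. An *adhesion set* of a tree decomposition is the intersection of two adjacent bags. A decomposition is *invariant* if the automorphism group acts on its tree compatibly with the bags.

**Theorem 1** (Tutte [20]). *A $2$-connected graph has an invariant tree decomposition whose adhesion sets are separators of size two, and in which each bag is an adhesion set or has a torso that is a cycle or is $3$-connected. These torsos are minors of the graph.*

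A *strong cut* is a set of three vertices whose deletion leaves at least three components. By Wagner's theorem [21, 12], a $3$-connected graph in $\mathcal C$ without a strong cut is planar. The next decomposition is known [17, 6]; we recall the argument.

**Theorem 2.** *A $3$-connected graph $T\in\mathcal C$ other than $K_{3,3}$ has an invariant tree decomposition whose adhesion sets are strong cuts. Each bag is an adhesion set, or has a $3$-connected planar torso and is separated by no strong cut.*

*Proof.* Every component left by a strong cut is adjacent to all three of its vertices. Suppose a strong cut $Z$ separates two vertices of a strong cut $Z'$. Then $Z$ meets every component of $T-Z'$, so there are three components, each containing one vertex of $Z$. The same then holds with $Z$ and $Z'$ exchanged. Any vertex outside $Z\cup Z'$ would be cut off by one vertex of $Z$ and one of $Z'$. Hence $T=K_{3,3}$, which is excluded.

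Now split $T$ at a strong cut $Z$ into the graphs $T[A\cup Z]$, for the components $A$ of $T-Z$, with $Z$ made a triangle. These are $3$-connected minors of $T$, and their strong cuts are the other strong cuts of $T$. Repeat until none remains, so that all parts are planar. Their vertex sets are the maximal sets that no strong cut separates. Joining each to the strong cuts it contains gives an invariant tree. ∎

We also use two facts about $3$-connected planar graphs. Their facial cycles are their induced non-separating cycles [19]. By Mani's theorem [16], each is the graph of a convex polytope in $\mathbb R^3$ whose isometries induce all its automorphisms.

### 2.2 Permutation Groups

Let $\Gamma$ act on a set $V$. We write $\Gamma_{(T)}$ for the pointwise stabiliser of $T\subseteq V$. A *demand* is a set $f\subseteq V^2$, and we regard partial maps as demands. An element $\gamma\in\Gamma$ *satisfies* $f$ if $\gamma x=y$ for all $(x,y)\in f$. A demand is *$c$-satisfiable* if each of its subsets of size at most $c$ is satisfiable. The group has *relational complexity* at most $c$ if every $c$-satisfiable demand is satisfiable [4].

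## 3 Weisfeiler–Leman Algorithm

### 3.1 Bijective Pebble Game

The bijective $m$-pebble game is played on two structures with $m$ pairs of pebbles. In each round Spoiler picks up a pair, Duplicator chooses a bijection between the structures, and Spoiler places the pair on an element and its image. Duplicator loses if no bijection exists or the pebbles do not define a partial isomorphism.

Write $(A,\bar a)\equiv_m(B,\bar b)$ if Duplicator wins from the position $(\bar a,\bar b)$. For $k\ge2$ and relations of arity at most $k$, two tuples have the same stable $k$-WL colour exactly when they are $\equiv_{k+1}$-equivalent [3, 11]. Short tuples are padded by repeating an entry.

If $(A,\bar a)\equiv_m(B,\bar b)$ and $|\bar a|+e\le m$, then playing $e$ rounds gives a bijection $F:A^e\to B^e$ with
$$(A,\bar a\,t)\equiv_m(B,\bar b\,F(t))\quad\text{for all }t\in A^e.\tag{1}$$

**Theorem 3** ([9, 14, 8]). *There is a constant $m$ such that, for vertex-coloured graphs $G\in\mathcal C$ and $H$, the relation $G\equiv_m H$ implies $G\cong H$. For planar $G$ one can take $m=4$ by [14], and $m=3$ by [8].*

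The coloured statement follows from the uncoloured one by encoding colour $j\ge1$ with $j+1$ pendant leaves.

### 3.2 Local $k$-WL and Layer $k$-WL

We take the input neighbourhood itself as the rooted graph $(G,v)$. *Local $k$-WL* is $k$-WL on $G$ with vertices coloured by layer.

*Layer $k$-WL* [18] has stages $i=1,2,\dots$ and stops once the last layer has been processed. Stage $i$ runs $k$-WL on the *window* $G[L_i\cup L_{i+1}]$, coloured by layer. For $i\ge2$, the window also records the stable colour that each $k$-tuple of $L_i$ received in stage $i-1$. The output is the list of colour histograms of all stages. The algorithm *identifies* $(G,v)$ if every rooted graph with the same output is isomorphic to it.

## 4 Symmetries of Rooted Graphs

Fix a rooted graph $(X,v)$ with $X\in\mathcal C$, and let $\Gamma=\operatorname{Aut}(X,v)$. We treat the planar and general cases together, using the following constants.

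| Case | $p$ | $c$ | $h$ | $b=p+(c-1)\log_2h$ |
|---|---|---|---|---|
| planar | 1 | 2 | 2 | 2 |
| general | 2 | 6 | 8 | 17 |

### 4.1 Pieces and Cores

A *piece* is a graph $P\in\mathcal C$ with a distinguished clique $\partial P$ of size one, two or three, called its *boundary*. Its *interior* $P^\circ=V(P)\setminus\partial P$ must be non-empty, connected and adjacent to every boundary vertex. In the planar case we also require that $P$ is planar and $|\partial P|\le2$. Isomorphisms of pieces map boundary onto boundary.

A *core* is an $\operatorname{Aut}(P)$-invariant set $C\supsetneq\partial P$ with the following property. For each component $D$ of $P-C$, the graph $P[D\cup N(D)]$, with $N(D)$ made a clique and taken as boundary, is a piece. These pieces are the *children* of $P$.

Let $\Lambda$ be the group induced on $C$ by $\operatorname{Aut}(P)$. The *cells* are the single vertices of $C$, the set $\partial P$, and the boundaries of the children. A *cell group* is a subgroup of $\Lambda$ lying between the pointwise and setwise stabilisers of a cell.

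**Lemma 1.** *Every piece has a core for which one of the following holds. In the planar case, (a) holds.*

- *(a) $\Lambda$ has a subgroup $\Lambda^+$ of index at most two that meets every cell group other than $\Lambda$ trivially.*
- *(b) $|\Lambda|\le6$, and either $|\partial P|=1$ or $\Lambda$ acts faithfully on $\partial P$.*
- *(c) $|\partial P|=2$ and the torso of $C$ is $K_{3,3}$. In particular, $|\Lambda|\le8$.*

*Proof.* **Choosing $C$.** Since $P^\circ$ is connected, a unique block $B$ contains $\partial P$, and $B-\partial P$ is connected. If $B=K_2$, then $|\partial P|=1$, and $C=V(B)$ is a core with $\Lambda=1$.

Otherwise apply Theorem 1 to $B$. The bags containing $\partial P$ form an $\operatorname{Aut}(P)$-invariant subtree, whose centre is a node or an edge. Let $C_1$ be the corresponding bag or adhesion set, and let $T$ be its torso. Every component of $P-C_1$ has at most two neighbours, and $\partial P$ does not separate $B$. Hence $C_1\ne\partial P$. There are three cases.

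- If $T$ is $K_2$ or a cycle, or if $T=K_{3,3}$ and $|\partial P|=2$, put $C=C_1$.
- If $T=K_{3,3}$ and $|\partial P|=1$, let $C$ be the side of $T$ containing $\partial P$.
- Otherwise apply Theorem 2 to $T$, and let $C$ be the bag or adhesion set at the centre of the subtree of bags containing $\partial P$. Since $T-\partial P$ is connected, $C\ne\partial P$.

**The children are pieces.** A component $D$ of $P-C$ either has at most two neighbours, or $N(D)$ is a strong cut of $T$. The latter is impossible when $P$ is planar, as it gives a $K_{3,3}$ minor. It remains to show that each child is a minor of $P$, which is clear if $|N(D)|=1$.

If $|N(D)|=2$, then $B$ has a vertex outside $D\cup N(D)$, because $|C|\ge3$ or $C$ separates $B$. By $2$-connectivity, a path avoiding $D$ joins the two neighbours. If $|N(D)|=3$, then $P-N(D)$ has two further components adjacent to all of $N(D)$. Contracting them onto two different vertices of $N(D)$ produces the triangle.

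**The group.** If $|C|\le3$ or the torso of $C$ is a cycle, then $|\Lambda|\le2$, and (a) holds with $\Lambda^+=1$. Apart from (c), the remaining possibility is a $3$-connected planar torso. Realise it by Mani's theorem with the centroid of its vertices at the origin, so that $\Lambda\le O(3)$. Cells are non-separating cliques of the torso, so they are vertices, edges or triangular faces of the polytope.

The group $\Lambda$ fixes pointwise the line through the origin and the barycentre of $\partial P$. Call this line the axis, and let $\Lambda^+$ consist of the rotations in $\Lambda$. A non-trivial rotation fixes only points of the axis. In particular, it cannot fix both ends of an edge.

Suppose (a) fails. Then a cell group $M\ne\Lambda$, belonging to a cell $Z$, contains a rotation $\rho\ne1$. The barycentre of $Z$ lies on the axis, so all of $\Lambda$ stabilises $Z$. If $|Z|=1$, this gives $M=\Lambda$. If $|Z|=2$, then $M$ is the pointwise stabiliser, and $\rho$ fixes both ends of an edge. Both are contradictions, so $|Z|=3$ and we are not in the planar case.

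The vertices of a triangular face are linearly independent. Hence $\Lambda$ acts faithfully on $Z$, and also on $\partial P$ if $|\partial P|=3$. Finally, $\rho$ rotates the face $Z$ and so has order three. If $|\partial P|=2$, it would fix both ends of that edge. Thus (b) holds. ∎

Choose one such core for each isomorphism type of piece and transport it along isomorphisms. We also regard $X$ as a piece, with boundary and core $\{v\}$, even if $X-v$ is disconnected. It satisfies (a). Taking children repeatedly gives a finite *tree of pieces*, on which $\Gamma$ acts. Pieces of equal depth have disjoint interiors. An automorphism of a piece that fixes its boundary pointwise extends by the identity to an element of $\Gamma$.

**Lemma 2** (Gluing). *Let $\lambda\in\Lambda$, and let $\varphi_j:Q_j\to Q_j'$ be isomorphisms between children of $P$ that agree with $\lambda$ on the boundaries. If the $Q_j$ are distinct and the $Q_j'$ are distinct, then one automorphism of $P$ extends $\lambda$ and all the $\varphi_j$.*

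*Proof.* Composing with an automorphism, we may assume $\lambda=1$. Call two children equivalent if they have the same boundary and some isomorphism between them fixes it pointwise. The partial injection $Q_j\mapsto Q_j'$ extends to a permutation of each equivalence class. Combine the corresponding isomorphisms with the identity on $C$. ∎

### 4.2 Relational Complexity

For a demand $g$ on a piece $P$, let $D(g)\subseteq\Lambda$ consist of the restrictions to $C$ of the automorphisms satisfying $g$. Call $g$ *local* if $1\le|g|\le p$ and its first coordinates all equal one core vertex or all lie in the interior of one child. Its *cell* is that vertex or that child's boundary.

If $g$ is local and satisfiable, then $D(g)$ is a left coset of a cell group. Indeed, an automorphism fixing the first coordinates stabilises the cell. Conversely, by Lemma 2, every element of $\Lambda$ fixing the cell pointwise is induced by such an automorphism.

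**Lemma 3.** *Let $f$ be a $c$-satisfiable demand on a piece $P$.*

1. *If $\lambda\in\Lambda$ lies in $D(g)$ for every local $g\subseteq f$, then $f\cup\lambda$ is satisfiable.*
2. *Let $\beta$ be a permutation of $\partial P$. If $g\cup\beta$ is satisfiable for every $g\subseteq f$ with $|g|\le p$, then $f\cup\beta$ is satisfiable.*

*Proof.* We use induction from the leaves of the tree of pieces.

For (1), we may assume $\lambda=1$. Pairs of $f$ involving the core then have the form $(x,x)$. Since $f$ is $2$-satisfiable, the other pairs define a partial injection $Q\mapsto Q'$ on children. Let $f_Q$ consist of the pairs starting in $Q^\circ$. Any $c$ of them are satisfied by an isomorphism $Q\to Q'$, and any $p$ of them by an isomorphism fixing $\partial Q$ pointwise. Identify $Q'$ with $Q$ by one of the latter. Statement (2) for $Q$ gives an isomorphism that satisfies $f_Q$ and fixes $\partial Q$ pointwise. Now apply Lemma 2.

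For (2), it suffices by (1) to find a common element of $D(\beta)$ and the cosets $D(g)$ with $g\subseteq f$ local. Any two of these cosets meet, by the hypothesis and because $2p\le c$.

*Case (a).* Discard the cosets equal to $\Lambda$. Each remaining coset has at most one element in $\Lambda^+$ and at most one outside it. These cosets are therefore vertices or edges of a bipartite graph. They meet pairwise and there is no triangle, so they have a common element.

*Case (b).* If $\Lambda$ is faithful on $\partial P$, then $D(\beta)$ is a singleton and we are done. Otherwise $D(\beta)=\Lambda$, and any three of the cosets meet because $3p\le c$. A minimal family with empty intersection would have at least four members, and would give a chain of non-empty cosets
$$\Lambda\supsetneq D_1\supsetneq D_1\cap D_2\supsetneq D_1\cap D_2\cap D_3 .$$
This forces $|\Lambda|\ge8$, a contradiction.

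*Case (c).* All elements of $D(\beta)$ permute the two sides of $K_{3,3}$ in the same way. Choose a non-boundary vertex on each side. An element of $D(\beta)$ is determined by their two images, which we call its coordinates.

Let $g$ be local with cell $Z$, and choose $e\in g$. The elements of $D(\beta)\cap D(\{e\})$ map $Z$ to the same set. They agree on $Z$, because $Z$ has at most one vertex on each side. Membership in $D(g)$ depends only on the restriction to $Z$, and $D(\beta)\cap D(g)\neq\emptyset$. Hence
$$D(\beta)\cap D(g)=D(\beta)\cap D(\{e\}),$$
and this subset of $D(\beta)$ is defined by prescribing some of the two coordinates.

Any two such subsets meet, because $p=2$. Their prescriptions are therefore consistent. At most two of the subsets account for all prescribed coordinates, and a common element of these lies in all of them. ∎

Applying Lemma 3(2) to $X$ gives the main result of this section.

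**Theorem 4.** *The group $\operatorname{Aut}(X,v)$ has relational complexity at most $2$ if $X$ is planar, and at most $6$ if $X\in\mathcal C$.*

**Corollary 1.** *The automorphism group of a connected planar graph has relational complexity at most $3$, and this is sharp.*

*Proof.* Satisfy one pair of the demand and apply Theorem 4 to the resulting stabiliser. For sharpness, subdivide each edge of $K_4$ once. Mapping the three subdivision vertices of a star to those of a triangle is $2$-satisfiable but not satisfiable. ∎

### 4.3 Supports

Let $S\subseteq V(X)$ be $\Gamma$-invariant and put $K=\Gamma_{(S)}$, a normal subgroup of $\Gamma$. A set $T\subseteq S$ *supports* a tuple $\bar x$ of vertices of $X$ if $\Gamma_{(T)}\bar x=K\bar x$. In other words, fixing $T$ constrains $\bar x$ as much as fixing all of $S$ does.

**Lemma 4.** *Every $\ell$-tuple has a support of size at most $b\ell$.*

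*Proof.* We may assume that $S\not\subseteq\{v\}$ and that no entry is $v$. For each entry, take the deepest piece whose interior contains it and meets $S$. Let $\mathcal P$ be the set of these at most $\ell$ pieces, and let $U$ be the union of their cores.

**One piece.** For each $P\in\mathcal P$ we find a set $T_P\subseteq S\cap P^\circ$ with $1\le|T_P|\le p$ and a subgroup $N_P\le\Lambda$ such that:

- every element of $N_P$ is induced by an element of $K$ that is the identity outside $P^\circ$;
- $|D(\mathrm{id}_{T_P})|\le h\,|N_P|$.

If (a) fails, then $|\Lambda|\le8=h$, so take any singleton and $N_P=1$. Suppose (a) holds. If $D(g)\ne\Lambda$ for some local $g\subseteq\mathrm{id}_{S\cap P^\circ}$, then $|D(g)|\le2$, so take the domain of $g$ and $N_P=1$. Otherwise, by Lemma 3(1), every element of $\Lambda$ is induced by an automorphism fixing $S\cap P^\circ$ pointwise. Take any singleton, and let $N_P=\Lambda_{(\partial P)}$, whose index is at most $|\partial P|!\le h$.

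**All cores.** Put $T_0=\bigcup_P T_P$. The group $\Gamma_{(T_0)}$ stabilises each $P\in\mathcal P$, since it fixes an interior vertex of $P$. For $T_0\subseteq T\subseteq S$, let $A(T)$ be the group induced by $\Gamma_{(T)}$ on $U$. Then $|A(T_0)|\le\prod_P|D(\mathrm{id}_{T_P})|$.

List $\mathcal P$ by non-decreasing depth. The interior of each piece $P$ misses the cores of the earlier pieces. So the subgroup of $A(S)$ fixing those cores pointwise still induces all of $N_P$ on the core of $P$. Hence $|A(S)|\ge\prod_P|N_P|$, and $A(S)$ has index at most $h^\ell$ in $A(T_0)$.

Start with $T=T_0$. If $\alpha\in A(T)\setminus A(S)$, then $\alpha\cup\mathrm{id}_S$ is unsatisfiable. By Theorem 4 it has an unsatisfiable subset of at most $c$ pairs, of which at most $c-1$ belong to $\mathrm{id}_S$. Adding those vertices of $S$ to $T$ removes $\alpha$ from $A(T)$, and so at least halves this group. After at most $\ell\log_2h$ steps, $A(T)=A(S)$ and $|T|\le b\ell$.

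**The tuple.** Let $\gamma\in\Gamma_{(T)}$. To show $\gamma\bar x\in K\bar x$, we may multiply $\gamma$ by an element of $K$ and assume that it fixes $U$ pointwise. Let $Y$ be the union of those interiors of children of members of $\mathcal P$ that miss $S$. Then $\gamma Y=Y$, all neighbours of $Y$ outside $Y$ lie in $U$, and all entries of $\bar x$ lie in $U\cup Y$. The map that equals $\gamma$ on $Y$ and the identity elsewhere is therefore an element of $K$ agreeing with $\gamma$ on $\bar x$. ∎

## 5 Theoretical Guarantee of Expressive Power

### 5.1 Playing on Discarded Vertices

Keep the notation above, with $S\ne\emptyset$, and put $I=V(X)\setminus S$. An *extension* of $X$ is a coloured graph $G$ that contains $X$ as an induced subgraph and has no edge from $I$ to a vertex outside $X$. The vertices of $X$ are coloured by layer. Let $W(G)$ be the coloured graph $G-I$ together with one $c$-ary relation for each $\Gamma$-orbit on $S^c$. For $m\ge2$, put
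$$N=b\sum_{j=1}^{c-1}j\binom mj .$$
In the planar case, $N=2m$.

**Lemma 5.** *If $G$ and $H$ are extensions of $X$ and $W(G)\equiv_N W(H)$, then $G\equiv_m H$.*

*Proof.* Consider a position of the $m$-pebble game in which each placed pair $j$ lies on $x_j\in V(G)$ and $x_j'\in V(H)$. A *certificate* consists of an element $\gamma\in\Gamma$ and a family of tuples $t_J\in S^{b|J|}$. Here $J$ ranges over the non-empty sets of fewer than $c$ pebbles lying on $I$, and the entries of $t_J$ support $(x_j)_{j\in J}$. We require:

1. $x_j\in V(X)$ if and only if $x'_j\in V(X)$, and in that case $x_j'=\gamma x_j$;
2. $(W(G),\bar w)\equiv_N(W(H),\bar w')$, where $\bar w$ lists all $t_J$ and all $x_j\notin I$, and $\bar w'$ lists the corresponding $\gamma t_J$ and $x_j'$.

These lists have length at most $N$, since a pebble outside $I$ uses one entry in place of $t_{\{j\}}$. The empty position has a certificate, and picking up a pair preserves the existence of one.

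A certified position is a partial isomorphism. Condition 1 handles two pebbles in $X$, and condition 2 handles two pebbles outside $I$. A vertex of $I$ and a vertex outside $X$ are always distinct and non-adjacent. It remains to show that Duplicator can maintain a certificate.

Let $\Delta\le\Gamma$ be the pointwise stabiliser of all $t_J$ and all $x_j\in V(X)$.

**Claim.** *If $t$ is a tuple over $S$ and $(W(G),\bar w\,t)\equiv_N(W(H),\bar w'\,t')$, then $\delta t=t'$ for some $\delta\in\gamma\Delta$.*

The orbit relations and Theorem 4 give $\delta_0\in\Gamma$ mapping the entries of $\bar w\,t$ in $S$ to the corresponding entries of $\bar w'\,t'$. Then $\eta=\delta_0^{-1}\gamma$ fixes every $t_J$. Consider the demand
$$\mathrm{id}_S\cup\{(x_j,\eta x_j):x_j\in I\}.$$
A subset containing no pair of $\mathrm{id}_S$ is satisfied by $\eta$. Any other subset of size at most $c$ involves a set $J$ of fewer than $c$ pebbles. It is satisfied by an element of $K$, because $J$ is empty or $\eta$ fixes the support $t_J$. By Theorem 4, some $\kappa$ satisfies the whole demand. Then $\delta=\delta_0\kappa$ proves the claim.

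Now let the pair $j$ be free. Outside $I$, Duplicator uses her bijection from the game on $W(G)$ and $W(H)$. If Spoiler chooses a vertex outside $X$, she keeps $\gamma$. If he chooses a vertex of $S$, the claim supplies its replacement.

On $I$, it suffices to construct a suitable bijection $O\to\gamma O$ for each $\Delta$-orbit $O$. Choose $y_0\in O$. Let $t_0$ be a concatenation of the new supports $t_J$, with $j\in J$, needed when pebble $j$ is placed on $y_0$. Then $|\bar w|+|t_0|\le N$. Let $F$ be the bijection (1) on tuples of length $|t_0|$. For each $t\in\Delta t_0$, use the claim to choose $\delta_t\in\gamma\Delta$ with $\delta_tt=F(t)$.

Let $\Omega$ be the $\Delta$-orbit of $(y_0,t_0)$. For $(y,t)\in\Omega$, placing the pair $j$ on $(y,\delta_ty)$ gives a position certified by $\delta_t$, the old supports and $t$. The map
$$(y,t)\longmapsto(\delta_ty,F(t))$$
is an injection from $\Omega$ to $\gamma\Omega$, hence a bijection. Each vertex of $O$ occurs $|\Omega|/|O|$ times as a first coordinate in $\Omega$, and so does each vertex of $\gamma O$ in $\gamma\Omega$. The pairs $(y,\delta_ty)$ thus form a regular bipartite multigraph between $O$ and $\gamma O$. By König's theorem it has a perfect matching, which is the required bijection. ∎

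### 5.2 Layer $k$-WL

**Theorem 5.** *Layer $k$-WL identifies every rooted planar graph when $k\ge7$. There is a constant $k_0$ such that it identifies every rooted graph in $\mathcal C$ when $k\ge k_0$.*

*Proof.* Take $m$ from Theorem 3 and let $k+1\ge N+c$. For planar graphs, $m=3$ gives $N+c=8$. Fix $(G,v)$ in the class. We prove the following by induction on $i\ge1$, for all rooted graphs $(H,v')$.

> If $c$-tuples $\bar u$ in $L_{i+1}(G)$ and $\bar u'$ in $L_{i+1}(H)$ receive the same colour in stage $i$, then some rooted isomorphism $G_v^{i+1}\to H_{v'}^{i+1}$ maps $\bar u$ to $\bar u'$.

Give corresponding entries of $\bar u$ and $\bar u'$ fresh colours. Leaving $c$ pebble pairs on them shows that the two windows, so coloured, are $\equiv_N$-equivalent. For $i=1$, Theorem 3 gives an isomorphism of the coloured windows, and we extend it by $v\mapsto v'$.

Let $i\ge2$. Since the windows are equivalent, a $c$-tuple in $L_i(G)$ and one in $L_i(H)$ share a colour from stage $i-1$. By induction we may identify $G_v^i$ and $H_{v'}^i$ with a single rooted graph $(X,v)$. Put $S=L_i$.

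The colours from stage $i-1$ depend only on $(X,v)$, so they agree in the two graphs and are $\Gamma$-invariant. By the induction hypothesis with $H=G$, their classes on $S^c$ are exactly the $\Gamma$-orbits. Hence $W(G_v^{i+1})\equiv_N W(H_{v'}^{i+1})$, with the fresh colours included. Lemma 5 and Theorem 3 give the required isomorphism. This completes the induction.

Graphs with equal outputs have equal layer sizes, so applying the statement to the last layer proves the theorem. If $L_2$ is empty, Theorem 3 applies directly to stage 1. ∎

The proof uses only the colours of $c$-tuples from the previous stage. On planar graphs it therefore suffices to carry forward the colours of pairs.

**Corollary 2.** *If every neighbourhood $G_v^r$ of a graph $G$ is planar, then the outputs of Layer $7$-WL on these neighbourhoods determine the subgraph and induced subgraph counts of every connected pattern of radius at most $r$.*

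*Proof.* An embedding that sends a fixed centre of the pattern to $v$ lies inside $G_v^r$, whose rooted isomorphism type is determined. Sum the numbers of such embeddings over $v$ and divide by the number of automorphisms of the pattern. ∎

## 6 Theoretical Comparison with Local $k$-WL

When there are at most two layers beyond the root, there is one window and nothing is discarded. With more layers, the following observation gives lower bounds.

**Lemma 6.** *Let $i\ge2$ and suppose $G_v^i=H_v^i=X$. Let $\tau$ be a layer-preserving isomorphism between the subgraphs of $G$ and $H$ induced on the layers from $i$ onwards. If $\tau$ agrees on each $k$-tuple of $L_i$ with some automorphism of $(X,v)$, then Layer $k$-WL does not distinguish $(G,v)$ and $(H,v)$.*

*Proof.* The stages before $i$ coincide. The colours they leave on $L_i$ are invariant under $\operatorname{Aut}(X,v)$, so $\tau$ preserves them. By induction, $\tau$ is an isomorphism of all later windows, including their inherited colours. ∎

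We use the gadget of [3], with superscripts in $\mathbb F_2$. Gadget $j$ has *links* $a_{j-1}^x$ and $a_j^y$, *middle vertices* $u_j^{xy}$, and *ports* $q_j^z$. The vertex $u_j^{xy}$ is adjacent to $a_{j-1}^x$, $a_j^y$ and $q_j^{x+y}$. Consecutive gadgets share two links. A vector $\varepsilon$ defines a *flip*
$$a_j^x\mapsto a_j^{x+\varepsilon_j},\qquad u_j^{xy}\mapsto u_j^{x+\varepsilon_{j-1},\,y+\varepsilon_j},\qquad q_j^z\mapsto q_j^{z+\varepsilon_{j-1}+\varepsilon_j}.$$

The links and middle vertices of a gadget form an $8$-cycle. Adding the edges $a_{j-1}^0a_{j-1}^1$ and $a_j^0a_j^1$ turns the gadget into a subdivision of $V_8$. A chain of gadgets with pendant paths is thus a subgraph of a clique-sum of such subdivisions and edges. It has treewidth at most four and no $K_5$ minor.

In each construction below, one port of every gadget is *marked*. In $G$ these are the ports $q_j^0$. In $H$ they are the same, except that $q_1^1$ replaces $q_1^0$. Let $R(G)$ and $R(H)$ be the subgraphs induced by the links and by the middle vertices adjacent to marked ports.

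**Theorem 6.** *For every $k\ge1$, each of the following classes contains two rooted graphs that Local $1$-WL distinguishes and Layer $k$-WL does not:*

1. *$K_5$-minor-free graphs with treewidth and maximum degree at most four and $O(k^2)$ vertices;*
2. *graphs with treewidth at most five and $9k+6$ vertices, all within distance three of the root.*

*Proof.* Take gadgets $1,\dots,n$ with $n=k+1$, and delete $a_0^1$, $a_n^1$ and their neighbours. Flips with $\varepsilon_0=\varepsilon_n=0$ are automorphisms of this chain. They can exchange the ports of any even set of gadgets.

(1) Take $a_0^0$ as root, so that the ports of gadget $j$ lie in $L_{2j}$. Attach to each of them a path of length $2(n-j)+1$, and call the result $X$. The ends of these paths form $L_{2n+1}$. Obtain $G$ and $H$ by lengthening the paths at their marked ports by one.

Let $\tau$ exchange the two vertices of $L_{2n+1}$ belonging to gadget 1, fix the others, and match the new leaves accordingly. On a $k$-tuple that avoids gadget 1, $\tau$ is the identity. Any other $k$-tuple avoids some gadget $j\ne1$, and there $\tau$ agrees with the flip exchanging the ports of gadgets $1$ and $j$. Lemma 6 applies.

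Local $1$-WL recognises the middle vertices as the vertices of degree three in odd layers. It then recognises the links, which have only middle neighbours, and the ports, which have both middle and other neighbours. The marked ports are those whose paths reach the last layer. So $R$ is induced by a union of colour classes, defined in the same way in both graphs. Now $R(G)$ consists of two paths with $2n+1$ and $2n-3$ vertices, while $R(H)$ consists of two paths with $2n-1$ vertices each. Since $1$-WL distinguishes non-isomorphic forests, it distinguishes $G$ and $H$.

(2) Instead, add a new root adjacent to all links and middle vertices, and attach one leaf to each marked port. This gives $9n-3$ vertices and treewidth at most five. The ports form $L_2$ and the leaves form $L_3$. Lemma 6 applies with $i=2$ as before. The middle vertices are the vertices of $L_1$ with a neighbour in $L_2$, so Local $1$-WL again recognises $R$. ∎

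The full model of [18] computes an attribute at every root and then runs a message-passing GNN on the attributed graph. This does not repair the loss.

**Theorem 7.** *For every $k\ge1$ there are graphs $G,H$ of treewidth at most six with the following properties. Local $1$-WL with sufficiently large radius distinguishes them. For every radius, $1$-WL fails to distinguish them when each vertex is attributed with its Layer $k$-WL output.*

*Proof.* Take $n=k+2$ gadgets with indices modulo $n$. Attach a path of length $4n+1$ to each marked port and of length $4n$ to each other port. Deleting $a_0^0$ and $a_0^1$ leaves treewidth at most four, so the treewidth is at most six.

Degrees and path lengths let $1$-WL recognise $R$. Here $R(G)$ consists of two cycles of length $2n$, and $R(H)$ is one cycle of length $4n$. Rooted at a link, $1$-WL determines the size of the root's component of $R$. This proves the first assertion.

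The *type* of a vertex records its kind, its index and its position on a pendant path, if any. Except for links, it also records whether the associated port is marked. The types form equitable partitions of $G$ and $H$ with the same class sizes and neighbour counts. It therefore suffices to show that roots of the same type have the same output.

Take two such roots, each in a copy of $G$ or $H$, and shift indices so that their index is $0$. Rename one copy by a flip so that the roots coincide and the marked ports of gadget $0$ coincide. Flips with $\varepsilon_{-1}=\varepsilon_0=0$ fix gadget $0$ and exchange the ports of any even set of the other $k+1$ gadgets. After such a flip, the copies are equal or differ only in the mark of gadget 1.

In the second case, let $i$ be one more than the largest distance from the root to a link, middle vertex or port. The cyclic chain has diameter at most $n+5$. So every pendant path of a gadget other than $0$ crosses $L_i$ before its end, and the two balls of radius $i$ coincide. Let $\tau$ exchange the outer parts of the two paths of gadget 1. Lemma 6 applies as in Theorem 6. Restricting the radius preserves the conclusion. ∎

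Table 1 compares the dimensions needed to identify all rooted $n$-vertex graphs of a class.

| Class | Local $k$-WL | Layer $k$-WL | Reference |
|---|---|---|---|
| Planar | $\le2$ [8] | $\le7$ | Theorem 5 |
| Treewidth $\le3$ | $\le3$ [13] | bounded | Theorem 5 |
| No $K_5$ or $V_8$ minor | bounded [9] | bounded | Theorem 5 |
| No $K_5$ minor, treewidth $\le4$ | $\le4$ [13] | $\Omega(\sqrt n)$ | Theorem 6 |
| Treewidth $\le5$, three layers | $\le5$ [13] | $\Omega(n)$ | Theorem 6 |

*Table 1: Dimension needed with and without the sweep.*

## 7 Conclusion

A single sweep of bounded dimension identifies rooted planar graphs and rooted graphs of treewidth three. In these classes, the symmetries of the discarded layers are determined by short tuples of the current layer. A chain of Wagner graphs can instead impose a parity condition that no short tuple detects.

We have not determined the least dimension for planar graphs. It lies between $2$ and $7$, since dimension one fails on the cones over $C_6$ and $2K_3$ rooted at the apex. (Without the sweep, dimension one distinguishes rooted outerplanar graphs from one another [5].) We also leave open whether the dimension is bounded on each fixed surface, and whether excluding $V_8$ alone is enough.
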